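# SeqCert: Provably Secure Federated Learning with Quadratically Fewer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLCert secures federated learning by training one model per group of clients and combining the predictions. It fixes every group before it sees any model. We ask what the server gains by forming later groups in light of earlier models, and show that it gains a square root. Suppose there are $n$ clients, groups have size $k$, and $m$ clients are malicious, with $k,m\ll n$ and $\lambda=km/n$ large. Any fixed grouping needs $e^{2\lambda}/3$ models, however their predictions are combined. Our protocol, *SeqCert*, trains $e^{(1+o(1))\lambda}$ models in $O(\lambda)$ rounds, and this number of models is optimal. One ensemble serves the whole test distribution, no labeled data is needed, and the attacker may react to the groups. We determine the optimal number of models for all $n,k,m$ up to a factor $O(\log\binom nm)$. For a given test input we also determine the value of each round: with $j$ rounds, the optimum is $e^{(1+1/j+o(1))\lambda}$.

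## I. Introduction

In federated learning (FL), one malicious client can control the model that it helps to train. Cao, Zhang, Jia, and Gong [1] contain this threat with FLCert, which trains a model on each of $N$ groups of clients and predicts by majority vote. Its two variants form the groups by sampling (FLCert-P) and by hashing (FLCert-D). Each group costs a full run of FL, and its model must be stored and queried at inference time.

A random group of $k$ clients avoids $m$ given clients with probability
$$q(m)=\binom{n-m}{k}\Big/\binom nk\le e^{-km/n}.$$
Once $q(m)\le 1/2$, FLCert-P certifies nothing. The votes can still determine the right label, because some $m$ clients must account for nearly all wrong votes. To tell two such explanations apart, however, the server needs a group that avoids both sets of suspects. A fixed grouping must provide one for every pair of explanations, which takes about $1/q(2m)$ models.

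A server that works in rounds could concentrate on the explanations that remain plausible. It is not clear that this helps. Different test inputs can have different explanations, and the ensemble must be finished before those inputs arrive. The server has no labels with which to judge a model, and malicious clients may behave well when they sense an audit.

**Our work:** We propose SeqCert, which overcomes these obstacles. It designs each group around a fresh, secret, unlabeled input. To pass many audits, the attacker must give up its false explanations on many inputs at once. If it fails them, the server learns where the clean groups are.

**Theory:** Our first result is that
$$R=q(m)/q(2m)$$
models suffice, up to a factor $O(\log\binom nm)$. This holds almost up to the largest disagreement among honest models that any defense can tolerate. Our second result is that sequential grouping needs $R/3$ models and fixed grouping needs $1/(3q(2m))$. Our third result is the exact exponent $1+1/j$ for $j$ rounds.

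**Algorithm:** The basic protocol enumerates all sets of $m$ clients. By bundling clients into teams, we remove the dependence on $n$ and make the server's computation polynomial in $e^\lambda$.

Our contributions are these:

- We give a sequential grouping protocol that certifies a whole test distribution with quadratically fewer models than any fixed grouping.
- We prove matching lower bounds.
- We determine the trade-off between rounds and models for a given test input.

The proofs follow the references.

## II. Related Work

### A. Provably Secure Ensembles

FLCert extends [2] and parallels bagging [3] and partition aggregation [4] in centralized learning. Later work improves the certificates through overlapping subsets [5], run-off elections [6], anticlustering of clients [7], and white-box analysis of the base models [8]. These methods vote over groups that are settled before the ensemble is trained. Wang, Levine, and Feizi [9] study limits on the poisoning that any defense can tolerate. FedGT [10] uses group testing to identify malicious clients, which requires a test that detects poisoned groups. We assume no such test.

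### B. Evaluating Black-Box Functions on Subsets

The closest work is in differential privacy. Building on Linder et al. [11], Steinke and Steinke [12] evaluate a function on a fixed covering design and ask how many records must be removed to explain the dissenting values. Our prediction rule uses this idea. In our notation their design has about $1/q(t)$ subsets, where $t$ plays the role of $2m$. Their lower bound fixes $t$ only up to a constant factor, so it does not distinguish a quantity from its square root. Our contribution is the choice of groups, which beats every fixed design for certified prediction.

### C. Techniques That We Borrow

Hegedűs [13] bounds the number of queries in exact learning by a certificate size times the logarithm of the number of hypotheses. Theorem 1 has this form, but it must serve all test inputs together. We also use exponential weights [14], the importance-weighted estimates of EXP4 [15], a second-moment form of the soft-covering argument [16], and Harris's inequality [17].

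## III. Proposed SeqCert

### A. Overview

We assume $m,k\ge1$, $k+2m\le n$, $L\ge2$ labels, and a finite input space with test distribution $\mathcal D$. As in [1], a determinized base FL algorithm assigns an *honest model* to each group. Let $y(x)$ be the most frequent prediction at $x$ among the honest models of all $\binom nk$ groups of size $k$, and let $p_y$ be its label probability. We call $\delta(x)=1-p_y$ the *dissent* of $x$.

In each round the server names groups of at least $k$ clients and receives their models. It sees nothing else about the clients, and it can draw unlabeled inputs from $\mathcal D$.

The attacker picks at most $m$ clients before the protocol starts. A group without these clients is *clean* and returns its honest model. For every other group, the attacker returns any model it likes. It knows the honest models, all earlier rounds, and all groups of the current round. Only the server's private draws in the current round are hidden from it.

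### B. Ensemble Global Model

The server first lists a *pool* of $M$ groups, indexed by $g\in[M]$. Listing a group does not train it. The server also fixes a family $\mathcal S$ of *suspects*. Each $S\in\mathcal S$ has a set $A_S\subseteq[M]$ of groups that would be clean if $S$ were to blame. In the basic protocol, $\mathcal S$ consists of all sets of $m$ clients, and $A_S$ indexes the groups that avoid $S$.

We call the pool a *$(K,J)$-design* if:

1. $|A_S|\le K$ and $|A_S\cap A_T|\ge J$ for all $S,T\in\mathcal S$, where $J\ge1$ is an integer;
2. all groups in $A_{S^*}$ are clean for some $S^*\in\mathcal S$.

Fix a tolerance $0\le\tau<J/2$. A *claim* $c=(x,y,T)$ asserts that $x$ has label $y$ and that $T$ is to blame. Let $\mathrm{err}(c)$ count the trained groups in $A_T$ whose models do not predict $y$ at $x$. The claim is *live* if $\mathrm{err}(c)\le\tau$. A label $y$ is live at $x$ if some claim $(x,y,T)$ is live.

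The ensemble $F$ predicts the live label if there is exactly one, and abstains otherwise.

### C. Grouping the Clients

Let $\pi_{S,T}$ be the uniform distribution on the first $J$ elements of $A_S\cap A_T$, and let $B=\lceil K/J\rceil$. The server keeps a probability vector $w$ on $\mathcal S$, initially uniform.

**Algorithm 1 (one round of SeqCert).**

1. Run $B$ independent private trials. In trial $i$:
   - Draw $x_i\sim\mathcal D$. If fewer than two labels are live at $x_i$, the trial is void.
   - Draw a live label $y_i$ uniformly. Then draw a live claim $c_i=(x_i,y_i,T_i)$ with probability proportional to $e^{-\mathrm{err}(c_i)}$.
   - Draw $g_i\sim P(\cdot\mid c_i)$, where for $c=(x,y,T)$,
$$P_0(g\mid c)=\sum_S w_S\,\pi_{S,T}(g),\qquad P(g\mid c)=\frac{P_0(g\mid c)}2+\frac{\mathbb 1[g\in A_T]}{2|A_T|}.$$
2. Train the drawn groups that were not trained in earlier rounds.
3. Set $\rho_i=1$ if $g_i$ was first trained in this round and its model does not predict $y_i$ at $x_i$. Otherwise set $\rho_i=0$.
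4. Multiply each $w_S$ by $1+X_S$ and normalize, where, summing over the trials that are not void,
$$X_S=\frac1B\sum_i\rho_i\,\frac{\pi_{S,T_i}(g_i)}{P(g_i\mid c_i)}.$$

A suspect thus gains weight when the groups that avoid it contradict live claims.

## IV. Security Analysis

### A. Certified Security Level

We say that a protocol *certifies $m$ at dissent $\delta_0$ with error $\eta$* if, for all honest models, all $\mathcal D$, and all attacks,
$$\Pr\big[\delta(x)\le\delta_0\ \text{ and }\ F(x)\ne y(x)\big]\le\eta .$$
The probability is over the protocol and a fresh $x\sim\mathcal D$, and abstention counts as an error. Under any attack, the expected accuracy is then at least
$$\Pr[\,y(x)\text{ is correct and }\delta(x)\le\delta_0\,]-\eta .$$

For comparison, when the runner-up probability is bounded by $1-p_y$, as in Algorithm 1 of [1], FLCert-P requires $\delta(x)<q(m)-1/2$. This threshold never exceeds $q(2m)/2$, because $1-q(2m)\le2(1-q(m))$.

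### B. Deriving the Number of Models

Call $x$ *stable* if at most $\tau$ pool groups have an honest prediction other than $y(x)$. For a stable input, the claim $(x,y(x),S^*)$ is always live, so $F$ either predicts $y(x)$ or abstains. The following lemma bounds the abstentions.

**Lemma 1.** *Fix a $(K,J)$-design. Let $\sigma=1-2\tau/J$ and $H=(1+\tau+\ln|\mathcal S|)(1+\ln L)$. After $j$ rounds of Algorithm 1, under any attack,*
$$\Pr[x\text{ is stable and }F(x)\ne y(x)]\le\frac{28}{\sigma}\sqrt{\frac Hj}.$$

Applying it to a random pool gives our main theorem.

**Theorem 1.** *For all $n,k,m$ and $\varepsilon,\eta\in(0,1)$, SeqCert certifies $m$ at dissent $(1-\varepsilon)q(2m)/2$ with error $\eta$. It trains at most $4R$ models in each of*
$$O\!\left(\frac{\ln L}{\varepsilon^4\eta^2}\,\ln\frac{\binom nm}{\eta}\right)$$
*rounds.*

The bound does not depend on the number of test inputs or on the base FL algorithm. The next theorem shows that it is tight up to the number of rounds.

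**Theorem 2.** *Suppose a protocol trains at most $N$ models in $j$ rounds and certifies $m$ at dissent $0$ with error $1/3$. Then, even if $\mathcal D$ is a single known input:*

*(a) $N\ge R/3\ge e^{\lambda}/3$, where $\lambda=km/n$.*

*(b) $N\ge\dfrac1{3\,q(m+\lfloor m/j\rfloor)}\ge\dfrac{e^{(1+1/j)\lambda}}9$. In particular, a fixed grouping needs $N\ge\dfrac1{3q(2m)}\ge\dfrac{e^{2\lambda}}3$.*

*(c) Moreover, no protocol certifies $m$ at dissent $\big\lceil\tfrac12\binom{n-2m}k\big\rceil\big/\binom nk$ with error below $1/2$.*

Part (c) is the familiar half-distance argument (compare [9]). We include it only to show that the saving in models costs essentially nothing in tolerated dissent.

### C. Removing the Dependence on the Number of Clients

When $n$ is large and $\lambda$ is moderate, the factor $\ln\binom nm$ can outweigh the saving. We therefore bundle a random subset of the clients into $O(\lambda)$ teams and let the suspects be sets of teams.

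In the next two theorems, $\varepsilon,\eta\in(0,1)$, $L$, and $j$ are fixed, and implied constants may depend on them. We assume that $k/n$ and $m/n$ are at most a small constant depending on $\varepsilon$, and that $\lambda$ is at least a large constant depending on the fixed parameters.

**Theorem 3.** *SeqCert with teams certifies $m$ at dissent $e^{-(2+\varepsilon)\lambda}$ with error $\eta$. It trains at most $e^{(1+\varepsilon)\lambda}$ models in $O(\lambda)$ rounds. Choosing the sets of teams to train, and predicting at an input, take $e^{O(\lambda)}$ arithmetic operations and model evaluations.*

### D. The Value of Each Round

If the test input is known in advance, a different grouping rule matches Theorem 2(b) for every fixed $j$.

**Theorem 4.** *There is a $j$-round protocol that, given $x$ with $\delta(x)\le e^{-(2+\varepsilon)\lambda}$, trains at most $e^{(1+1/j+\varepsilon)\lambda}$ models and outputs $y(x)$ with probability at least $1-\eta$ under any attack.*

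The optimal exponents for one, two, and three rounds are therefore $2$, $3/2$, and $4/3$. The reason is that avoiding a suspect is a monotone property of a group. If two labels both had many dissimilar explanations, positive correlation would force some trained group to contradict one of them. Hence each round confines all labels but one to a smaller family of groups.

## V. Communication/Computation Cost Analysis

Suppose each model takes $T_e$ global iterations, each involving a fraction $\beta_e$ of its group. Following [1], the average cost per client is $O(kN\beta_eT_e/n)$. Storage and the number of model evaluations per prediction are also linear in $N$.

For fixed $\varepsilon,\eta,L$, Theorems 1 and 2 show that SeqCert improves all three costs over every fixed grouping by a factor
$$\Omega\!\left(\frac1{q(m)\ln\binom nm}\right).$$
In the setting of Theorem 3, the factor is at least $e^{(1-\varepsilon)\lambda}/3$. The groups of one round can be trained in parallel, and each trial consumes one unlabeled input.

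## VI. Evaluation

Our evaluation is analytical. The table instantiates Theorems 1–3 for fixed $\varepsilon,\eta,L$ and large $n$.

| Setting | Any fixed grouping needs | SeqCert trains |
|---|---|---|
| $m=1$, $k=n-2$ | $n(n-1)/6$ | $O(n\log n)$ |
| $k=n/2$, $m\le\sqrt n$ | $4^m/3$ | $O(2^m m\log n)$ |
| $k,m\ll n$, $\lambda$ large | $e^{2\lambda}/3$ | $e^{(1+\varepsilon)\lambda}$ |

In the first row $R=n-1$. In the second, $R\le\big(\frac{n-2m}{n/2-2m}\big)^m=O(2^m)$. In every row $q(m)\le1/2$, so FLCert-P gives no certificate with any number of models.

## VII. Conclusion, Limitations, and Future Work

Forming groups sequentially lowers the cost of certified FL from about $1/q(2m)$ models to about $q(m)/q(2m)$, and no protocol in our model does substantially better.

The gain matters when most groups can be poisoned. In that regime every defense needs honest models that agree closely. For very small groups, such as those in most experiments of [1], our constants outweigh the gain. SeqCert also takes $m$ as a parameter and promises nothing above its dissent threshold. The lower bounds do not cover servers that inspect individual client updates.

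Theorem 4 treats one input, or a test set at a cost multiplied by its size. We leave open whether the exponent $1+1/j$ can be reached for a whole distribution.

## Proof of Lemma 1

Let $f_t$ be the $\mathcal D$-probability that $x$ is stable and has at least two live labels before round $t$. Claims never revive, so $f_t$ is nonincreasing. We must bound $\mathbb E f_{j+1}$.

In Steps 1 and 2 we condition on everything before round $t$. Let $\nu_t$ be the law of the claim drawn in one trial. Its total mass is at most one, since a trial may be void.

**Step 1: the true suspect gains weight.** Consider a live claim $(x,y,T)$ with $x$ stable and $y\ne y(x)$. The $J$ groups in the support of $\pi_{S^*,T}$ are clean, so at least $J-\tau$ of them predict $y(x)$ at $x$. Since the claim is live, at most $\tau$ of those were trained earlier. Thus a fraction at least $\sigma$ of the support would give $\rho_i=1$.

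A trial draws such a claim with probability at least $f_t/2$. The importance weights cancel $P(g\mid c)$, so $\mu_t=\mathbb EX_{S^*}$ satisfies
$$\sigma f_t/2\le\mu_t\le1 .$$

The $B$ summands of $X=X_{S^*}$ depend only on honest models and on their own trials, so they are independent. Each lies in $[0,2]$, because $\pi_{S,T}\le1/J$, $P(g_i\mid c_i)\ge1/(2K)$, and $B\ge K/J$. Hence $\mathbb EX^2\le\mu_t^2+2\mu_t\le3\mu_t$. By Cauchy–Schwarz,
$$\mathbb E\ln(1+X)\ge\mathbb E\frac X{1+X}\ge\frac{\mu_t^2}{\mathbb E[X(1+X)]}\ge\frac{\mu_t}4\ge\frac{\sigma f_t}8. \tag{1}$$
If $\mu_t=0$, the conclusion is trivial.

**Step 2: passing audits damages many claims.** The normalizing factor of the weight update is $1+Y_t$, where
$$Y_t=\sum_Sw_SX_S=\frac1B\sum_i\rho_i\,\frac{P_0(g_i\mid c_i)}{P(g_i\mid c_i)}.$$
Let $Z_t$ be the set of all claims whose error count increases in this round. Then $\rho_i\le\mathbb 1[c_i\in Z_t]$. Put $P(g)=\sum_c\nu_t(c)P(g\mid c)$.

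Condition on the list $(g_i)$, including which trials are void, and on the returned models. This determines $Z_t$. The attacker's reply depends on the trials only through that list, so $c_i$ has conditional law $\nu_t(c)P(g_i\mid c)/P(g_i)$. The conditional mean of $Y_t$ is therefore at most
$$\sum_{c\in Z_t}\nu_t(c)\,\phi(c),\qquad\text{where }\ \phi(c)=\frac1B\sum_i\frac{P_0(g_i\mid c)}{P(g_i)}.$$

For fixed $c$, the value $\phi(c)$ is an average of $B$ independent terms, each of mean at most one. Void trials contribute zero. Let $a(g)=\sum_{S:\,g\in A_S}w_S$. We have
$$P_0(g\mid c)\le\frac{a(g)}J,\qquad\sum_ga(g)\le K,\qquad\sum_c\nu_t(c)P_0(g\mid c)\le2P(g).$$
Summing over $g$ with $P(g)>0$, we obtain
$$\mathbb E\sum_c\nu_t(c)\phi(c)^2\le1+\frac1B\sum_g\sum_c\frac{\nu_t(c)P_0(g\mid c)^2}{P(g)}\le1+\frac{2K}{BJ}\le3 .$$
Cauchy–Schwarz now gives
$$\mathbb EY_t\le\sqrt{3\,\mathbb E\,\nu_t(Z_t)}. \tag{2}$$

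**Step 3: the total damage is bounded.** If $y$ is live at $x$, define
$$\psi(x,y)=1+\tau+\ln\sum_{T:\,(x,y,T)\text{ live}}e^{-\mathrm{err}(x,y,T)} .$$
This lies in $[1,\,1+\tau+\ln|\mathcal S|]$. If $y$ is not live, put $\psi(x,y)=0$.

Suppose $y$ is live at $x$ before round $t$. Let $\beta_t(x,y)$ be the probability that the claim drawn for $(x,y)$ would lie in the set $Z_t$. If $y$ remains live, the sum in $\psi$ is multiplied by at most $1-(1-e^{-1})\beta_t(x,y)$. Otherwise $\psi$ falls by at least one. In both cases $\psi$ falls by at least $\beta_t(x,y)/2$. Hence
$$\sum_t\beta_t(x,y)\le2(1+\tau+\ln|\mathcal S|).$$

For each $x$, order the labels from longest-lived to shortest-lived. While the $i$th label is live, at least $i$ labels are live, so it is drawn with probability at most $1/i$. Summing over labels and averaging over $x$ shows that, in every run,
$$\sum_t\nu_t(Z_t)\le2(1+\tau+\ln|\mathcal S|)\sum_{i\le L}\frac1i\le2H. \tag{3}$$

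**Step 4: conclusion.** The weight of $S^*$ starts at $1/|\mathcal S|$ and never exceeds one. Therefore
$$\sum_t\ln(1+X_{S^*})\le\ln|\mathcal S|+\sum_tY_t .$$
Taking expectations and using (1)–(3) with concavity of the square root,
$$\frac{\sigma j}8\,\mathbb Ef_{j+1}\le H+\sqrt{6jH}.$$
For $j\ge H$, the right side is at most $3.5\sqrt{jH}$, which proves the lemma. For $j<H$, the stated bound exceeds one. ∎

## Proof of Theorem 1

Let $\mathcal S$ consist of all sets of $m$ clients. Draw $M$ independent uniform groups of size $k$, where
$$M=\left\lceil\frac{32\ln(6|\mathcal S|^2/\eta)}{\varepsilon^2q(2m)}\right\rceil .$$
Put $\mu=Mq(2m)$ and
$$J=\lceil(1-\varepsilon/4)\mu\rceil,\qquad K=2Mq(m),\qquad\tau=(1-\varepsilon/2)\mu/2 .$$
By the Chernoff bounds, each of the following has probability at most $e^{-\varepsilon^2\mu/32}$:

- For given $S,T$, we have $|A_S\cap A_T|<J$. The mean is at least $\mu$.
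- For given $S$, we have $|A_S|>K$. The mean is $K/2\ge\mu$.
- A given $x$ with $\delta(x)\le(1-\varepsilon)q(2m)/2$ is not stable. The mean number of dissenting groups is at most $\tau-\varepsilon\mu/4$.

These events contribute at most $3|\mathcal S|^2e^{-\varepsilon^2\mu/32}\le\eta/2$ to the error. If no event of the first two kinds occurs, the pool is a $(K,J)$-design, with $S^*$ any suspect that contains the malicious clients.

We have $B\le\lceil8R/3\rceil\le4R$, $\sigma\ge\varepsilon/4$, and $H=O(\mu\ln L)$. With $j=\lceil(56/(\sigma\eta))^2H\rceil$ rounds, Lemma 1 bounds the remaining error by $\eta/2$. ∎

## Proof of Theorem 2

All models in this proof are constant, with value 1 or 2. For (a) and (b), we couple two runs that share the server's coins. Every honest model is 2 in the *reference run* and 1 in the *other run*. The protocol is right in each with probability at least $2/3$, so the transcripts must differ with probability at least $1/3$.

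**(a)** Fix a set $T$ of $m$ clients. In the reference run, $T$ is malicious, and a group returns 2 exactly when it avoids $T$. In the other run, the malicious set $S$ is a uniform set of $m$ clients disjoint from $T$. Groups that meet $S$ follow the reference rule, and the remaining groups return 1.

The transcripts differ only if some group of the reference run avoids $S\cup T$. That run is independent of $S$. A group of at least $k$ clients that avoids $T$ also avoids $S$ with probability at most $\binom{n-2m}k/\binom{n-m}k=1/R$. Hence $N/R\ge1/3$. Also $1/R\le(1-m/n)^k\le e^{-\lambda}$.

**(b)** Draw disjoint uniform sets $T_1,\dots,T_j$ of size $\lfloor m/j\rfloor$ and $S$ of size $m$. In the reference run, $T_1\cup\dots\cup T_j$ is malicious, and a group of round $i$ returns 2 exactly when it avoids $T_1\cup\dots\cup T_i$. Clean groups return 2, as required. In the other run, $S$ is malicious, and groups that meet $S$ follow the reference rule.

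The transcripts differ only if, for some $i$, a group of round $i$ in the reference run avoids $T_1\cup\dots\cup T_i\cup S$. Condition on the server's coins and on $T_1,\dots,T_{i-1}$. These determine the groups of round $i$, while $T_i\cup S$ is uniform among the remaining clients. A group that avoids the earlier sets has at least $k$ members among those clients. It therefore avoids $T_i\cup S$ with probability at most $q(m+\lfloor m/j\rfloor)$.

Hence $Nq(m+\lfloor m/j\rfloor)\ge1/3$. Finally, $q(m+\lfloor m/j\rfloor)\le e^{1-(1+1/j)\lambda}$ and $3e<9$.

**(c)** Fix disjoint sets $S,T$ of size $m$. Groups that meet $S$ return 2, and groups that meet $T$ but not $S$ return 1. Among the groups that avoid both, split those of size $k$ as evenly as possible, and let larger ones return 1.

These answers arise if $S$ is malicious and every group meeting $S$ has honest model 1. They also arise if $T$ is malicious and every group meeting $T$ has honest model 2. In both cases the dissent is at most the stated value, which is below $1/2$. The labels $y(x)$ differ, so the protocol errs in one case with probability at least $1/2$. ∎

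## Proof of Theorem 3

Throughout, $o(1)$ refers to $\lambda\to\infty$.

**Teams.** Choose $\alpha\le1/6$ small in terms of $\varepsilon$, and assume $k,m\le\alpha^2n$. Set
$$b=\Big\lfloor\frac{\alpha^2n}m\Big\rfloor,\qquad u=\Big\lceil\frac{(1+3\alpha)k}{\alpha b}\Big\rceil,\qquad s=\Big\lceil\frac{(1+\alpha)ubm}n\Big\rceil .$$
Then $ub\le n$, $s\le u=O(\lambda)$, and $s=(1+O(\alpha))\lambda/\alpha$.

Order the clients at random and cut the first $ub$ into $u$ teams of size $b$. The number of malicious clients among them is hypergeometric, with mean $ubm/n\ge\lambda/\alpha$ and variance at most its mean. By Chebyshev's inequality, with probability $1-o(1)$ at most $s$ teams contain a malicious client.

Let $U$ be the distribution on sets $I\subseteq[u]$ that includes each team independently with probability $\alpha$. The group of $I$ consists of the first $k$ clients of its teams. For fixed $I$, this is a uniform group of size $k$. If $b|I|<k$, we instead assign $I$ a fixed constant model without any training, and regard that model as honest.

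Since $k/b\ge\lambda/\alpha^2$, the Chernoff bound shows that $b|I|<k$ has probability at most
$$\exp\Big(-\frac{9\alpha^2k/b}{2(1+3\alpha)}\Big)\le e^{-3\lambda}.$$
Thus, if $\delta(x)\le e^{-(2+\varepsilon)\lambda}$, then over the ordering and $I\sim U$,
$$\Pr[\text{the honest model of }I\text{ does not predict }y(x)]\le2e^{-(2+\varepsilon)\lambda}. \tag{4}$$

Let $\mathcal S$ consist of all sets of $s$ teams, and let $V_S=\{I:I\cap S=\emptyset\}$. Put $\kappa=(1-\alpha)^s$ and $h=2\ln|\mathcal S|+\lambda=O(\lambda)$. For small enough $\alpha$,
$$U(V_S)=\kappa\ge e^{-(1+\varepsilon/4)\lambda},\qquad U(V_S\cap V_T)\ge\kappa^2. \tag{5}$$

**The protocol.** Draw a pool of $M=\lceil8h/\kappa^2\rceil$ independent sets from $U$, and let $A_S$ index those in $V_S$. By Chernoff and union bounds, with probability $1-o(1)$ this is a $(K,J)$-design with $K=2M\kappa$ and $J=\lceil M\kappa^2/2\rceil$.

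Take $\tau=0$. By (4) and (5), an input of the stated dissent is unstable with probability $O(\lambda e^{-\varepsilon\lambda/2})=o(1)$. Lemma 1 applies with $\sigma=1$ and $H=O(\lambda)$, so $O(\lambda)$ rounds bring the total error below $\eta$.

Each round trains at most $\lceil4/\kappa\rceil$ models. The total is $O(\lambda/\kappa)\le e^{(1+\varepsilon)\lambda}$. All computations can be done by enumerating pairs of suspects and pool entries, of which there are $e^{O(\lambda)}$. ∎

## Proof of Theorem 4

We use the teams and the notation $U,V_S,\kappa,h$ from the previous proof. A pair $(y,S)$ is live if every trained set in $V_S$ has predicted $y$ at $x$.

A family of subsets of $[u]$ is a *down-set* if it is closed under taking subsets. Each $V_S$ is a down-set, and so are unions and intersections of down-sets. Harris's inequality [17] states that $U(Y\cap Z)\ge U(Y)U(Z)$ for down-sets $Y,Z$ under a product measure $U$.

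Put $\omega_i=\kappa^{i/j}$. The server keeps a down-set $\Omega_y$ for each label, initially the family of all sets. We maintain two invariants after round $i$:

- **(I1)** Every live pair $(y,S)$ satisfies $U(V_S\setminus\Omega_y)\le i\kappa/(2j)$.
- **(I2)** All labels but at most one satisfy $U(\Omega_y)\le\omega_i$.

Both hold for $i=0$.

**Round $i$.** Draw $M_i=\lceil4j^2h/(\kappa\omega_i)\rceil$ independent sets from $U$. Train those that lie in some $\Omega_y$ with $U(\Omega_y)\le\omega_{i-1}$.

Next let $D=\lceil\omega_i/\kappa\rceil$. For each label $y$, greedily pick live pairs $(y,S_1),(y,S_2),\dots$ such that each pick increases the measure of
$$\Omega_y\cap(V_{S_1}\cup V_{S_2}\cup\cdots) \tag{6}$$
by at least $\kappa/(2j)$. If $D$ picks are made, call $y$ *wide* and leave $\Omega_y$ unchanged. Otherwise the process stops because no further pick exists. In that case replace $\Omega_y$ by the set (6), whose measure is at most $(D-1)\kappa\le\omega_i$.

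The stopping rule preserves (I1). Invariant (I2) is preserved if at most one label is wide.

**Two wide labels are unlikely.** Suppose $y\ne z$ are both wide, and let $Y,Z$ be their sets (6). These are down-sets of measure at least $D\kappa/(2j)$, so Harris's inequality gives
$$U(Y\cap Z)\ge\Big(\frac{D\kappa}{2j}\Big)^2 .$$
By (I2) for the previous round, every draw in $Y\cap Z$ was trained. Such a draw lies in $V_S\cap V_T$ for some live pairs $(y,S)$ and $(z,T)$. Its model would have to predict both $y$ and $z$. Hence no draw fell in $Y\cap Z$.

Given the state before the round, there are at most $L^2|\mathcal S|^{2D}$ possibilities for $(Y,Z)$, whatever the attacker does. Since $D\kappa\ge\omega_i$, the probability that the draws miss one of these intersections is at most
$$L^2|\mathcal S|^{2D}\exp\!\Big(-M_i\Big(\frac{D\kappa}{2j}\Big)^2\Big)\le L^2|\mathcal S|^{2D}e^{-hD}\le L^2e^{-\lambda}.$$
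So with probability $1-o(1)$, every round has at most one wide label.

**Correctness.** In round $j$ we have $D=1$. By (I1), every live pair has $U(\Omega_y\cap V_S)\ge\kappa/2$ before the last update. Thus every label with a live pair is wide, and at most one label survives. The server outputs it.

The total number of draws is $O(\lambda\kappa^{-2})$. By (4) and (5), with probability $1-o(1)$ all their honest models predict $y(x)$. With probability $1-o(1)$, some $S^*\in\mathcal S$ contains every team that has a malicious client. Then $(y(x),S^*)$ stays live, and the output is $y(x)$.

**Cost.** The expected number of models trained in round $i$ is at most
$$M_iL\omega_{i-1}=O(\lambda\kappa^{-1-1/j})=O\big(\lambda e^{(1+1/j+\varepsilon/2)\lambda}\big).$$
The server aborts if the total would exceed $e^{(1+1/j+\varepsilon)\lambda}$. By Markov's inequality, this has probability $o(1)$. For large $\lambda$, the failure probabilities sum to less than $\eta$. ∎
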